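\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Sp}{{\mathcal{S}_p}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Schatten-$p$ Low-Rank Approximation via Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakshi, Clarkson and Woodruff (STOC 2022) showed that
$\tilde O(kp^{1/6}/\eps^{1/3})$ matrix-vector products suffice to find a
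$(1+\eps)$-optimal rank-$k$ approximation in the Schatten-$p$ norm. We give a
short proof of this theorem for all $k$ and all $p\in[1,\infty]$, with no loss
in any parameter. The proof starts from textbook linear algebra and assumes no
convergence theorem for Krylov methods.

The main step compares \emph{products} of singular values, by taking
determinants in a triangular compression of the input. The large singular
values, which account for most of the original proof, then cancel. What remains
is one estimate that covers flat and decaying spectra at once.
\end{abstract}

\section{Introduction}

Krylov subspace methods are the standard way to compress a matrix that can be
applied to vectors but is too expensive to write down. This paper concerns the
analysis of these methods when the error is measured in a Schatten norm.

\vspace{0.1in}
\textbf{Low-Rank Approximation from Matrix-Vector Products.}
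An algorithm learns about $A\in\mathbb{R}^{n\times d}$ by requesting products
$Av$ and $A^\top u$ for adaptively chosen vectors. It must return
$Z\in\mathbb{R}^{d\times k}$ with orthonormal columns for which
\begin{equation}\label{eq:goal}
\norm{A(I-ZZ^\top)}_\Sp\le(1+\eps)\min_{Y^\top Y=I_k}\norm{A(I-YY^\top)}_\Sp .
\end{equation}
Here $\norm{\cdot}_\Sp$ is the $\ell_p$ norm of the vector of singular values.
Musco and Musco~\cite{MM15} achieved this for $p\in\{2,\infty\}$ with
$\tilde O(k/\sqrt\eps)$ products. The main theorem of Bakshi, Clarkson and
Woodruff~\cite[Theorem 5.1]{BCW22} achieves it for $1\le p\le O(\log(d)/\eps)$,
with probability $9/10$, using
\begin{equation}\label{eq:bcw}
O\big(kp^{1/6}\eps^{-1/3}\log(d/\eps)+k\sqrt p\,\log(d/\eps)\big)
\end{equation}
products.

\vspace{0.1in}
\textbf{Existing Proofs.}
The proof in~\cite{BCW22} imports two per-vector convergence theorems
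from~\cite{MM15} and adds four lemmas and a corollary. It then treats four
cases, according to whether the head and the tail of the spectrum are large or
small. The algorithm estimates singular values in order to choose between two
candidate solutions. Kacham and Woodruff~\cite{KW24} follow the same plan.
Meyer, Musco and Musco~\cite{MMM24} simplify the \emph{algorithm} to one
single-vector Krylov run. Their analysis builds on~\cite{MM15,BCW22}, and their
bound depends logarithmically on gaps between singular values. Bakshi and
Narayanan~\cite{BN23} give a direct polynomial argument for $k=1$, again by
cases.

\vspace{0.1in}
\textbf{The Question.} We ask:
\begin{center}
\emph{Does the full theorem have a short proof from first principles?}
\end{center}

\subsection{Our Results}

We give such a proof. Throughout, let
\[
\Phi=\min\{p^{1/6}\eps^{-1/3},\ \eps^{-1/2}\}.
\]

\begin{theorem}[Query Upper Bound, informal version of Theorem~\ref{thm:main}]
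For every $k$ and every $p\in[1,\infty]$, guarantee~\eqref{eq:goal} can be met
with probability $99/100$ using $O(k\Phi\log(d/\eps))$ matrix-vector products.
\end{theorem}

The algorithm builds two block Krylov matrices and takes one SVD of $A$
projected onto their joint span. The analysis consists of two lemmas and one
calculation. It uses no test on the spectrum, no splitting of $A$ into head and
tail matrices, and no bound on how well the output aligns with the singular
vectors of $A$.

\begin{remark}[Comparison of the Statements]
Our bound omits the second term of~\eqref{eq:bcw} and the restriction on $p$.
Up to logarithms this rate already follows from~\cite{BCW22,MM15}, so the
contribution is the proof. Theorem 5.1 of~\cite{BCW22} also states a running
time, which we recover in Theorem~\ref{thm:main}. The lower bounds
of~\cite{BCW22} are separate results that we do not revisit.
\end{remark}

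\subsection{Open Questions}

For $k=1$ and constant $p$, one Krylov run suffices and $\log(d/\eps)$ can be
replaced by $\log(1/\eps)$~\cite{BN23}. We do not know whether the present
argument can give either improvement for general $k$.

\section{Technical Overview}

Let $\sigma_i$ be the singular values of $A$, let $\theta_i\le\sigma_i$ be those
of its projection onto the Krylov space, and let $\OPT=\sum_{i>k}\sigma_i^p$.

\paragraph{The Difficulty with Large Singular Values.}
A pinching inequality is used in~\cite{BCW22} to show that
\[
\norm{A(I-ZZ^\top)}_\Sp^p\le\OPT+\sum_{i\le k}(\sigma_i^p-\theta_i^p).
\]
The ratio $\sigma_1^p/\OPT$ is unbounded. Hence even a tiny relative error in
$\theta_1$ can make this estimate useless, and large singular values need an
argument of their own.

\paragraph{Cancellation via Determinants.}
The numbers $\theta_1,\dots,\theta_k$ and the singular values of the residual
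form the diagonal of one triangular compression of $A$. So the product of any
$j$ of them is at most $\sigma_1\cdots\sigma_j$. From a product we can
\emph{divide out} the first $\ell$ factors. The price is
$\prod_{i\le\ell}\sigma_i/\theta_i$, which is close to $1$ when the relative
errors are small, however large $\sigma_1$ may be. We pass to $p$-th powers only
after this division (Lemma~\ref{lem:det}). As a result we need only relative
error bounds on the $\theta_i$, and these follow directly from the min-max
principle (Lemma~\ref{lem:filter}).

\paragraph{Balancing the Two Block Sizes.}
We use the trade-off between block size and depth discovered in~\cite{BCW22}.
Ignore logarithms and suppose $p\le1/\eps$. A block of size $b\approx k+kt$ and
depth $\sqrt p$ resolves every $\sigma_i$ above $e^{1/p}\sigma_{b+1}$, and we
divide these out. Each remaining $\sigma_i^p$ is $O(\OPT/(kt))$, so for these a
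relative error of $\eps t$ is affordable. A block of size $k$ and depth
$1/\sqrt{\eps t}$ provides that accuracy. The costs $kt\sqrt p$ and
$k/\sqrt{\eps t}$ agree at $t=(\eps p)^{-1/3}$, where both equal
$kp^{1/6}/\eps^{1/3}$.

\section{Additional Related Work}

Our tools are classical. The comparison between products of eigenvalues and of
singular values, and the passage from products to sums, are due to
Weyl~\cite{Wey49}. Trading the determinant of a leading triangular block against
the trailing block is familiar from rank-revealing QR factorization~\cite{GE96}.
The block decomposition in Lemma~\ref{lem:det}, and the case $\ell=0$ of that
lemma, appear in~\cite{BCW22}. Lemma~\ref{lem:filter} is a version of the
standard block Lanczos argument~\cite{Saa80,Gu15,YGL18}, used with a gap-free
threshold as in~\cite{MM15}. To our knowledge, the new step is to cancel the
head of the spectrum by determinants, which removes the case analysis.

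A recent preprint of Zhang et al.~\cite{ZWZ26} gives a lower bound of
$\Omega(\min\{n,d,k\Phi\})$ products for $p\ge2$, $k<\min\{n,d\}$ and small
$\eps$. It takes the matching upper bound from~\cite{BCW22,MM15}.

\section{Preliminaries}

Let $A=U\Sigma V^\top$ be a compact SVD, with rank $r$ and singular values
$\sigma_1\ge\dots\ge\sigma_r>0$. Set $\sigma_i=0$ for $i>r$. By the
Eckart--Young--Mirsky theorem, the minimum in~\eqref{eq:goal} is the $\ell_p$
norm of $(\sigma_i)_{i>k}$. For an odd polynomial
$\varphi(x)=\sum_{j=0}^q c_jx^{2j+1}$ we write
\begin{equation}\label{eq:poly}
\varphi(A)=U\varphi(\Sigma)V^\top=\sum_{j=0}^q c_j(AA^\top)^jA .
\end{equation}
A matrix is \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$
variables. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

For running times we assume $n\ge d$ and use exact real arithmetic, as
in~\cite{BCW22,KW24}. An orthonormal basis or SVD of a matrix with dimensions
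$a\ge c$ is charged $O(ac^{\omega-1})$, where $\omega$ is the exponent of matrix
multiplication.

\begin{fact}[Consequences of Courant--Fischer]\label{fact:cf}
Let $X$ and $Y$ have orthonormal columns.
(a) For all $i$, $\sigma_i(X^\top AY)\le\sigma_i$.
(b) If $\norm{A^\top w}\ge c\norm{w}$ for all $w$ in some $i$-dimensional
subspace of $\range(X)$, then $\sigma_i(X^\top A)\ge c$.
\end{fact}

The next three facts are also standard. We include their proofs.

\begin{fact}[Products to Sums~\cite{Wey49}]\label{fact:weyl}
Let $a_1\ge\dots\ge a_s>0$ and $c_1,\dots,c_s>0$ satisfy
$a_1\cdots a_j\le c_1\cdots c_j$ for all $j\le s$. Then
$\sum_ia_i^p\le\sum_ic_i^p$ for all $p>0$.
\end{fact}
\begin{proof}
Put $a_{s+1}=0$. By $x-1\ge\ln x$ and summation by parts,
\[
\sum_i(c_i^p-a_i^p)\ge p\sum_ia_i^p\ln\frac{c_i}{a_i}
=p\sum_j(a_j^p-a_{j+1}^p)\ln\frac{c_1\cdots c_j}{a_1\cdots a_j}\ge0.\qedhere
\]
\end{proof}

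\begin{fact}[Chebyshev Growth]\label{fact:cheb}
The Chebyshev polynomial $T_{2q+1}$ is odd and $|T_{2q+1}|\le1$ on $[0,1]$. For
$\gamma>0$ and $x\ge e^{\gamma/2}$ we have
$T_{2q+1}(x)\ge\frac12e^{q\sqrt\gamma}$.
\end{fact}
\begin{proof}
Use $T_j(\cos u)=\cos ju$, $T_j(\cosh u)=\cosh ju$ and
$\cosh\sqrt\gamma\le e^{\gamma/2}$.
\end{proof}

\begin{fact}[Gaussian Starting Blocks]\label{fact:gauss}
Let $b\le r\le d$. Split an $r\times b$ Gaussian matrix into its first $b$ rows
$H_1$ and the remaining rows $H_2$. With probability at least $199/200$, $H_1$ is
invertible and $\norm{H_2H_1^{-1}}_F\le200d^3$.
\end{fact}
\begin{proof}
Invertibility holds almost surely. Column $j$ of $H_1^{-1}$ is
$u/\langle h,u\rangle$, where $h$ is row $j$ of $H_1$ and $u$ is a unit normal to
its other rows. Given $u$, each entry in column $j$ of $H_2H_1^{-1}$ is thus a
ratio of independent standard Gaussians, that is, a standard Cauchy variable. It
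exceeds $200d^2$ in absolute value with probability at most $1/(200d^2)$. There
are at most $d^2$ entries in all.
\end{proof}

\section{An Algorithm for Schatten-$p$ LRA}

\begin{theorem}[Schatten-$p$ Low-Rank Approximation]\label{thm:main}
Let $A\in\mathbb{R}^{n\times d}$, $1\le k\le d$, $\eps\in(0,1)$ and
$p\in[1,\infty]$. Algorithm~\ref{alg} uses $O(k\Phi\log(d/\eps))$ matrix-vector
products, and its output satisfies~\eqref{eq:goal} with probability at least
$99/100$. With the thinning step of Appendix~\ref{app}, the same guarantees hold
and the running time in the RAM model is
$O\big(\nnz(A)\,k\Phi\log^2(d/\eps)+n(k\Phi)^{\omega-1}\big)$.
\end{theorem}

\begin{mdframed}
\begin{algorithm}[Two Krylov Blocks, One SVD]\label{alg}\mbox{}
\begin{description}
\item[Input:] Matrix-vector access to $A$, and parameters $k$, $\eps$, $p$.
\begin{enumerate}
\item Set $\delta=\eps/16$, $\ \eta=\delta/k$, $\ L=\ln(400d^3/\eta)$ and
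$t=\big(1+\frac1{\delta p}\big)^{1/3}$.
\item For each of the two pairs $(b,\gamma)$ given by
\[
(b_1,\gamma_1)=(k,\ \delta t),\qquad
(b_2,\gamma_2)=(k+\lfloor kt\rfloor,\ \delta t^3),
\]
draw a $d\times b$ Gaussian matrix $G$, set $q=\lceil L/\sqrt\gamma\rceil$, and
form
\[
K=[\,AG,\ (AA^\top)AG,\ \dots,\ (AA^\top)^qAG\,].
\]
\item Let $Q$ be an orthonormal basis for the joint column span of the two
matrices $K$.
\end{enumerate}
\item[Output:] The top $k$ right singular vectors $Z$ of $Q^\top A$ (completed
arbitrarily to $k$ orthonormal columns if the rank is below $k$).
\end{description}
\end{algorithm}
\end{mdframed}

Our first lemma is deterministic. It bounds the residual using only the singular
values of $Q^\top A$, and the first $\ell$ of them enter only through their
relative errors.

\begin{lemma}[Cancelling the Head of the Spectrum]\label{lem:det}
Let $Q$ have orthonormal columns, let $\theta_i=\sigma_i(Q^\top A)$, and assume
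$\theta_k>0$. Let $Z$ hold the top $k$ right singular vectors of $Q^\top A$.
Suppose that $0\le\ell\le k$ and $\rho\ge1$ satisfy
$\sigma_1\cdots\sigma_\ell\le\rho\,\theta_1\cdots\theta_\ell$. Then for all
$0<p<\infty$,
\[
\norm{A(I-ZZ^\top)}_\Sp^p+\sum_{\ell<i\le k}\theta_i^p\ \le\
\rho^p\sum_{i>\ell}\sigma_i^p .
\]
\end{lemma}
\begin{proof}
Let $W$ be $Q$ times the corresponding $k$ left singular vectors, so that
$W^\top A=\Theta Z^\top$ with $\Theta=\diag(\theta_1,\dots,\theta_k)$. Let
$XSY^\top$ be a compact SVD of the residual $E=A(I-ZZ^\top)$. Since $W^\top E=0$
and $EZ=0$, both $[W\ X]$ and $[Z\ Y]$ have orthonormal columns. Also
$AY=EY=XS$. Therefore
\[
[W\ X]^\top A\,[Z\ Y]=\begin{pmatrix}\Theta&0\\X^\top AZ&S\end{pmatrix},
\]
which is lower triangular with positive diagonal.

Let $a_1\ge a_2\ge\cdots$ be the diagonal entries other than
$\theta_1,\dots,\theta_\ell$. The left side of the claim is $\sum_ja_j^p$.
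Consider the principal submatrix through
$\theta_1,\dots,\theta_\ell,a_1,\dots,a_j$. Its determinant is the product of its
diagonal entries, and also the product of its singular values. By
Fact~\ref{fact:cf}(a),
\[
\theta_1\cdots\theta_\ell\cdot a_1\cdots a_j\le\sigma_1\cdots\sigma_{\ell+j}.
\]
Dividing by $\theta_1\cdots\theta_\ell$ and using $\rho\le\rho^j$ gives
$a_1\cdots a_j\le(\rho\sigma_{\ell+1})\cdots(\rho\sigma_{\ell+j})$ for every
$j\ge1$. Now apply Fact~\ref{fact:weyl}.
\end{proof}

The second lemma supplies the relative error bounds, both with and without a gap.

\begin{lemma}[Singular Values after Filtering]\label{lem:filter}
Let $G$ be a $d\times b$ Gaussian matrix and let $\eta>0$. With probability at
least $199/200$, the following holds simultaneously for all $i\le b$, all
$0<\tau<\sigma_i$, and all odd polynomials $\varphi$ with
\[
|\varphi|\le1\ \text{ on }[0,\tau],\qquad
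\varphi\ge200d^3/\eta\ \text{ on }[\sigma_i,\infty).
\]
Whenever $Q$ has orthonormal columns and $\range(Q)\supseteq\range(\varphi(A)G)$,
\[
\text{(a)}\ \ \sigma_i(Q^\top A)\ge e^{-\eta}\tau,\qquad\quad
\text{(b)}\ \ \sigma_i(Q^\top A)\ge e^{-\eta}\sigma_i
\ \text{ if }\tau\ge\sigma_{b+1}.
\]
\end{lemma}
\begin{proof}
We may assume $b\le r$: otherwise keep only $r$ columns of $G$, noting that
$i\le r$ and $\sigma_{b+1}=\sigma_{r+1}$. Condition on the event of
Fact~\ref{fact:gauss} for the Gaussian matrix $V^\top G$. For
$x\in\mathbb{R}^b$ supported on the first $i$ coordinates, put
\[
y=\varphi(\Sigma)\begin{pmatrix}x\\H_2H_1^{-1}x\end{pmatrix},
\qquad\text{so that}\qquad Uy=\varphi(A)GH_1^{-1}x\in\range(Q).
\]
Write $y=y_++y_-$, where $y_-$ keeps the coordinates $j$ with $\sigma_j\le\tau$.
All of these have $j>i$, so the two bounds on $\varphi$ give
\[
\norm{y_-}\le\norm{H_2H_1^{-1}x}\le200d^3\norm{x}\le\eta\norm{y_+}.
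\]
Hence the vectors $Uy$ form an $i$-dimensional subspace, on which
\[
\norm{A^\top Uy}=\norm{\Sigma y}\ge\tau\norm{y_+}\ge e^{-\eta}\tau\norm{Uy}.
\]
If $\tau\ge\sigma_{b+1}$, then $y_+$ is supported on the first $b$ coordinates,
and hence on the first $i$. In that case the last display holds with $\sigma_i$
in place of $\tau$. Fact~\ref{fact:cf}(b) gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r\le k$, then $\range(AG)=\range(A)$ almost surely and the residual is zero.
So let $r>k$. With probability at least $99/100$, the conclusion of
Lemma~\ref{lem:filter} holds for both starting blocks, and we assume that it
does. Write $\theta_i=\sigma_i(Q^\top A)$, and let $\ell$ be the number of
$i\le k$ with $\sigma_i\ge e^{\gamma_2}\sigma_{b_2+1}$.

For each block and each $i\le k$, take $\tau=e^{-\gamma}\sigma_i$ and
$\varphi(x)=T_{2q+1}(x/\tau)$. The hypotheses of Lemma~\ref{lem:filter} hold
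by~\eqref{eq:poly} and Fact~\ref{fact:cheb}, since $\frac12e^L=200d^3/\eta$.
Note that $\eta\le\delta\le\delta t$. Part (a) for the first block and part (b)
for the second give
\begin{equation}\label{eq:ritz}
\theta_i\ge e^{-2\delta t}\sigma_i\quad(i\le k),\qquad\qquad
\theta_i\ge e^{-\delta/k}\sigma_i\quad(i\le\ell).
\end{equation}
In particular, Lemma~\ref{lem:det} applies with $\rho=e^\delta$.

\paragraph{Approximation Error.}
Let $p<\infty$ and $\OPT=\sum_{i>k}\sigma_i^p$. This sum has at least
$b_2+1-k\ge kt$ terms of size at least $\sigma_{b_2+1}^p$. Moreover
$p\gamma_2=1+p\delta$. So for $\ell<i\le k$, by~\eqref{eq:ritz} and the
definition of $\ell$,
\[
\sigma_i^p-(\theta_i/\rho)^p
\le\big(1-e^{-3p\delta t}\big)\sigma_i^p
\le3p\delta t\cdot e^{1+p\delta}\sigma_{b_2+1}^p
\le\frac{9p\delta e^{p\delta}}{k}\,\OPT .
\]
Lemma~\ref{lem:det} now yields
\begin{align*}
\norm{A(I-ZZ^\top)}_\Sp^p
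&\le\rho^p\Big(\OPT+\sum_{\ell<i\le k}\big(\sigma_i^p-(\theta_i/\rho)^p\big)\Big)\\
&\le e^{p\delta}\big(1+9p\delta e^{p\delta}\big)\OPT
\ \le\ e^{11p\delta}\,\OPT .
\end{align*}
Since $e^{11\delta}\le2^\eps\le1+\eps$, this proves~\eqref{eq:goal}. If the
algorithm is run with $p=\infty$, then $\gamma_2=\delta$. The calculation is then
valid for every finite exponent, and we let the exponent tend to infinity.

\paragraph{Cost.}
Put $m=k/\sqrt{\delta t}$. Since $(\delta t)^3=\delta^3+\delta^2/p$, we have
$m=O(k\Phi)$. Further,
\[
b_1/\sqrt{\gamma_1}=m,\qquad
b_2/\sqrt{\gamma_2}\le2kt/\sqrt{\delta t^3}=2m,\qquad
\gamma_1\le\gamma_2\le2 .
\]
So the two Krylov matrices have $O(mL)$ columns in total. Forming them and
$A^\top Q$ takes $O(mL)=O(k\Phi\log(d/\eps))$ products. The running time is
$O(\nnz(A)\,mL+n(mL)^{\omega-1})$, and Appendix~\ref{app} moves the logarithm out
of the second term.
\end{proof}

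\begin{remark}[Smaller Exponents]
The error calculation uses the exponent only through the inequality
$p\gamma_2\le1+p\delta$, which persists when the exponent decreases. The same
output $Z$ therefore satisfies~\eqref{eq:goal} for all exponents in $[1,p]$ at
once.
\end{remark}

\appendix
\section{Running Time in the RAM Model}\label{app}

The running time stated in~\cite[Theorem 5.1]{BCW22} has no logarithm in its
second term, although the Krylov matrices orthogonalized there, like ours, have a
logarithmic factor in their width. To obtain that bound as stated, we thin each
matrix $K$ to $O(m)$ columns before Step 3. The query bound does not depend on
this appendix.

\paragraph{The Thinning Step.}
Fix one of the two blocks, with parameters $b,\gamma,q$. If $AG$ has rank below
$b$, then almost surely $\range(AG)=\range(A)$. We keep only $AG$, and the output
is optimal. Otherwise $\sigma_b>0$. Let $Q_0$ be an orthonormal basis for
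$(AA^\top)^qAG$, and compute $\hat\sigma=\sigma_b(Q_0^\top A)$ with $b$ more
products. Replace $K$ by the blocks
\[
T_{2q+1}(A/\tau_h)\,G,\qquad\tau_h=\hat\sigma e^{h\gamma/2},\qquad
h=-1,0,\dots,\lceil4/\sqrt\gamma\rceil .
\]
These have $O(b/\sqrt\gamma)=O(m)$ columns in total.

\paragraph{Correctness.}
It suffices to recover~\eqref{eq:ritz}. The event in Lemma~\ref{lem:filter}
covers all thresholds and polynomials at once, so there is no new failure
probability. Apply part (a) with $i=b$, $\tau=e^{-\sqrt\gamma}\sigma_b$ and
$\varphi(x)=(x/\tau)^{2q+1}$. Since $\eta\le\sqrt\gamma$, we get
$e^{-2\sqrt\gamma}\sigma_b\le\hat\sigma\le\sigma_b$. So the first grid point is
at most $e^{-\gamma/2}\sigma_b$, and the last is at least $\sigma_b$.

For $i\le k$, let $\tau$ be the largest grid point not exceeding
$e^{-\gamma/2}\sigma_i$. By Fact~\ref{fact:cheb}, Lemma~\ref{lem:filter} applies
to $T_{2q+1}(x/\tau)$. If $\tau$ is the last grid point, then
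$\tau\ge\sigma_{b+1}$ and part (b) gives $\theta_i\ge e^{-\eta}\sigma_i$.
Otherwise $\tau\ge e^{-\gamma}\sigma_i$, so the lemma gives at least what it gave
in the main proof. Thus~\eqref{eq:ritz} holds.

\paragraph{Cost.}
By~\eqref{eq:poly}, each entry of $\tau\,T_{2q+1}(A/\tau)G$ is a polynomial of
degree at most $q$ in $\tau^{-2}$. Its coefficients are entries of $K$ multiplied
by coefficients of $T_{2q+1}$. The chirp $z$-transform~\cite{RSR69} evaluates a
polynomial of degree $q$ at $O(q)$ points in geometric progression using
$O(q\log q)$ operations. At most $\nnz(A)$ rows of $K$ are nonzero, and
$\log q=O(L)$. All the new blocks therefore cost
$O(\nnz(A)\,bq\log q)=O(\nnz(A)\,mL^2)$.

The matrix-vector products cost $O(\nnz(A)\,mL)$, since zero rows and columns of
$A$ can be skipped. Every basis and SVD now involves a matrix with one dimension
$O(m)$ and the other at most $n$, and so costs $O(nm^{\omega-1})$. As
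$m=O(k\Phi)$, this is the running time in Theorem~\ref{thm:main}. \qed

\end{document}
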